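\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{prop}{\bf Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Zero-sum games with stopping and control]
{A Short Proof of the Pal--Saha Theorem on Zero-Sum Games with Stopping and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pal and Saha studied a discounted zero-sum game on a countable continuous-time Markov chain, with unbounded rates and non-negative pay-offs, in which each player chooses a randomized stationary control and a stopping time. Under drift, growth, continuity and compactness hypotheses, and with ordered terminal pay-offs, they showed that a saddle point exists and that the value is the unique solution of the dynamic programming inequalities. We derive their theorem, under the same hypotheses, from one elementary estimate and the minimax theorem for one-shot games. The estimate also gives a polynomial error bound for value iteration at each state.
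\end{abstract}

\maketitle

\section{INTRODUCTION}
This note concerns a zero-sum game in which two players control a continuous-time Markov chain and either of them may end the play. We give a short proof of the main theorem of Pal and Saha \cite[Theorem 3.1]{PS}: under their assumptions (A1) and (A2), recalled below, the game with stationary controls has a value and a saddle point, and the value is the unique fixed point of a dynamic programming operator $T$. Games of stopping go back to Dynkin \cite{Dy}. For games of control on chains with unbounded rates see \cite{GH}. Games with both features are treated in \cite{GR,FG} in discrete time and in \cite{KZ} for Brownian dynamics. In discrete time one can use Shapley's contraction argument \cite{Sh}, as is done in \cite{FG}, but with unbounded rates $T$ need not be a contraction. The proof in \cite{PS} obtains a fixed point from monotone iteration, a convergent subsequence of minimizers and an extended Fatou lemma. It then relies on a non-explosion theorem, on Dynkin's formula for unbounded functions and on a passage to the infinite horizon. Guo and Zheng \cite{GZ} follow the same route in their extension to signed pay-offs and history-dependent controls, which we do not consider here.

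We replace all of these steps by a single bound $K^nw\le n^{-\theta}g$, where $K$ is the discounted one-step transition operator and $w$ dominates the terminal pay-offs. Its proof is H\"older's inequality followed by an induction on $n$. With this bound Shapley's argument goes through unchanged and gives existence and uniqueness of the fixed point together with a rate of convergence. The same bound lets us verify optimality one step of the chain at a time, using only the exponential distribution.

Trading a larger weight for a polynomial rate is an idea from the theory of subgeometric ergodicity \cite{JR,DFMS}. Fictitious jumps and the description of a stopping time between two jumps are classical; for the latter see \cite{Br}. The operator $T$, the optimal strategies and the final comparison of terminal pay-offs are those of \cite{PS}. For one controller and no stopping, Dynkin's formula is avoided in a different way in \cite{GPZ}, by transforming the process. Section 2 describes the game and Section 3 contains the proof. Section 4 gives an example in which the convergence is no faster than polynomial, and shows that the second drift condition cannot be omitted.

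\section{Game Formulation}
The state space is $S=\{0,1,2,\dots\}$, and the action sets of players $I$ and $II$ are metric spaces $U$ and $V$. The transition rates satisfy $q(j|i,a,b)\ge0$ for $j\ne i$,
\[
\sum_{j}q(j|i,a,b)=0\qquad\text{and}\qquad q(i):=\sup_{a,b}\sum_{j\ne i}q(j|i,a,b)<\infty .
\]
The reward rate $r(i,a,b)$ and the terminal pay-offs $\psi_1(i),\psi_2(i)$ are non-negative, and $\alpha>0$ is the discount rate. For probability measures $\mu\in\mathcal P(U)$ and $\nu\in\mathcal P(V)$, we write $r(i,\mu,\nu)$ and $q(j|i,\mu,\nu)$ for the averages under $\mu\otimes\nu$. Put
\[
\lambda(i)=q(i)+1,\qquad \Lambda(i)=\alpha+\lambda(i),\qquad
p(j|i,\mu,\nu)=\delta_{ij}+\frac{q(j|i,\mu,\nu)}{\lambda(i)},
\]
so that $p$ is a transition probability. For $f\ge0$ let
\[
Qf(i,\mu,\nu)=\sum_jq(j|i,\mu,\nu)f(j),\qquad Pf(i,\mu,\nu)=\sum_jp(j|i,\mu,\nu)f(j).
\]
Thus $\lambda Pf=\lambda f+Qf$. An inequality written without arguments is meant for all states and all actions. By Tonelli's theorem, a bound $Qf\le h$ for pure actions extends to mixed ones.

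\medskip
\noindent{\bf Assumption (A1):} There are functions $w_1,\dots,w_N\ge0$ on $S$, with sum $W$, and a constant $c>0$ such that
\[
Qw_k\le w_{k+1}\quad(k<N),\qquad Qw_N\le0,\qquad q(i)\le cW(i)\quad(i\in S).
\]

A strategy of player $I$ consists of a randomized stationary control $\Phi:S\to\mathcal P(U)$ and a stopping time $\Theta^1$. A strategy $(\Psi,\Theta^2)$ of player $II$ is defined likewise. Stopping times take values in $[0,\infty]$ and refer to the natural filtration on the space of right-continuous step paths in $S$.

Given $\Phi$, $\Psi$ and an initial state $i$, we realize the state process as follows. Let $(Y_n)$ be the Markov chain with $Y_0=i$ and transition probabilities $p(\cdot|j,\Phi(j),\Psi(j))$. Let $\tau_0=0$ and, given this chain, let the times $\tau_{n+1}-\tau_n$ be independent and exponential with rates $\lambda(Y_n)$. Set $X_t=Y_n$ for $\tau_n\le t<\tau_{n+1}$. The process $X$ jumps from $j$ to $k\ne j$ at rate $\lambda(j)p(k|j,\Phi(j),\Psi(j))=q(k|j,\Phi(j),\Psi(j))$, so it is the controlled chain. Steps with $Y_{n+1}=Y_n$ are invisible to the players. That $\tau_n\to\infty$ almost surely will follow from \eqref{tail}.

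With $\Theta=\Theta^1\wedge\Theta^2$, player $I$ pays player $II$
\begin{align*}
J_\alpha(i,\Phi,\Psi,\Theta^1,\Theta^2)=E_i^{\Phi,\Psi}\Big[&\int_0^{\Theta}e^{-\alpha t}r(X_t,\Phi(X_t),\Psi(X_t))\,dt\\
&+e^{-\alpha\Theta}\big(\psi_1(X_\Theta)1_{\{\Theta^1<\Theta^2\}}+\psi_2(X_\Theta)1_{\{\Theta^1\ge\Theta^2\}}\big)\Big].
\end{align*}
Here and below, a discounted terminal term is $0$ at time $\infty$. The game has a value if
\[
\inf_{(\Phi,\Theta^1)}\sup_{(\Psi,\Theta^2)}J_\alpha=\sup_{(\Psi,\Theta^2)}\inf_{(\Phi,\Theta^1)}J_\alpha
\]
for every $i$. A saddle point equilibrium is a pair of strategies each of which guarantees this value, from every initial state, against all strategies of the opponent.

\section{Existence of Value and Saddle Point Equilibrium}
The remaining hypotheses of \cite{PS} are the following.

\medskip
\noindent{\bf Assumption (A2):}
\begin{itemize}
\item[(i)] $U$ and $V$ are compact.
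\item[(ii)] For all $i,j$, the functions $r(i,\cdot,\cdot)$ and $q(j|i,\cdot,\cdot)$ are continuous on $U\times V$.
\item[(iii)] For all $i$, the function $QW(i,\cdot,\cdot)$ is continuous on $U\times V$.
\item[(iv)] For some constant $M$, we have $r\le MW$ and $\psi_2<\psi_1\le MW$.
\item[(v)] For some function $\tilde W\ge0$ on $S$ and constants $c,\tilde c>0$, we have $Q\tilde W\le c\tilde W+\tilde c$, and $q(i)W(i)\le M\tilde W(i)$ for all $i$.
\end{itemize}

\medskip
We may use the same $c$ in both assumptions. Let $B_W(S)$ be the set of non-negative functions bounded by a multiple of $W$. For $\phi\in B_W(S)$ define
\[
F_\phi=\frac{r+\lambda P\phi}{\Lambda},\qquad
I_\alpha(i,\phi)=\inf_\mu\sup_\nu F_\phi(i,\mu,\nu),
\]
\[
T\phi(i)=\min\{\max\{I_\alpha(i,\phi),\psi_2(i)\},\psi_1(i)\}.
\]
Since $T\phi(i)$ is the point of $[\psi_2(i),\psi_1(i)]$ nearest to $I_\alpha(i,\phi)$, the equation $T\phi=\phi$ says exactly that $\psi_2\le\phi\le\psi_1$ and
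\begin{equation}\label{dpi}
I_\alpha(\cdot,\phi)\le\phi\ \text{ on }\{\phi<\psi_1\},\qquad
I_\alpha(\cdot,\phi)\ge\phi\ \text{ on }\{\phi>\psi_2\}.
\end{equation}
These are the dynamic programming inequalities with bilateral constraints. In \cite{PS} they are also written with $r+Q\phi$ and $\alpha\phi$ in place of $F_\phi$ and $\phi$. As $\Lambda(F_\phi-\phi)=r+Q\phi-\alpha\phi$, the two forms have the same solutions and the same optimal mixed actions.

Our estimate concerns the monotone, positively homogeneous operator
\[
Kf(i)=\frac{\lambda(i)}{\Lambda(i)}\,\sup_{\mu,\nu}Pf(i,\mu,\nu),\qquad f\ge0 .
\]
We look for a weight $g$ which $K$ shrinks where the rates are small, and which is much larger than the pay-offs where the rates are large.

\begin{prop}\label{decay}
Assume {\bf (A1)} and {\bf (A2)}. There are finite functions $w\ge1+\psi_1$ and $g$ on $S$, and a number $\theta\in(0,1)$, such that
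\begin{equation}\label{key}
K^nw\le n^{-\theta}g\qquad\text{for all }n\ge1 .
\end{equation}
\end{prop}

\begin{proof}
Let $\beta=\alpha/2$, $\gamma=\beta+c+\tilde c$ and $\theta=\beta/(1+\gamma)$, and put
\[
w=1+C\sum_{k=1}^N\beta^{-k}w_k,\qquad z=C'(w+\tilde W),\qquad g=w^{1-\theta}z^\theta .
\]
Here $C$ is so large that $w\ge1+MW$, and $C'$ is so large that $z\ge(\Lambda+1)w$. The second choice is possible because $w$ is comparable to $1+W$ and $q(i)(1+W(i))\le cW(i)+M\tilde W(i)$. By (A1) we have $Qw\le\beta w$, and then (A2)(v) gives $Qz\le\gamma z$. H\"older's inequality and the weighted arithmetic--geometric mean inequality yield
\[
Kg\le\frac{(\lambda+\beta)^{1-\theta}(\lambda+\gamma)^{\theta}}{\Lambda}\,g
\le\frac{\lambda+\beta+\theta\gamma}{\Lambda}\,g=\Big(1-\frac{\theta}{\Lambda}\Big)g .
\]
Also $Kw\le w$, so $K^mw\le w\le(\Lambda+1)^{-\theta}g$ for every $m$. This proves \eqref{key} for $n=1$, and it proves the bound for $n+1$ at the states where $\Lambda\ge n$. At the states where $\Lambda<n$, the induction hypothesis gives
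\[
K^{n+1}w\le n^{-\theta}Kg\le n^{-\theta}\Big(1-\frac\theta n\Big)g\le(n+1)^{-\theta}g,
\]
the last step by convexity of $x\mapsto x^{-\theta}$.
\end{proof}

Now fix $i$, $\Phi$ and $\Psi$. Write $E$ for $E_i^{\Phi,\Psi}$, and regard $r$, $P\phi$ and $F_\phi$ as functions of the state alone by inserting the controls. Let $\mathcal G_n=\sigma(Y_k,\tau_k:k\le n)$. For $f\ge0$,
\[
E\big[e^{-\alpha\tau_{n+1}}f(Y_{n+1})\,\big|\,\mathcal G_n\big]
=e^{-\alpha\tau_n}\frac{\lambda(Y_n)}{\Lambda(Y_n)}Pf(Y_n)\le e^{-\alpha\tau_n}Kf(Y_n).
\]
Iterating and using \eqref{key}, we get
\begin{equation}\label{tail}
E\big[e^{-\alpha\tau_n}w(Y_n)\big]\le K^nw(i)\longrightarrow0 .
\end{equation}
In particular $\tau_n\to\infty$ almost surely, because $w\ge1$.

\begin{prop}\label{verify}
Assume {\bf (A1)} and {\bf (A2)}. Let $0\le\phi\le\psi_1$, let $\Theta$ be a stopping time, and put
\[
Z_t=\int_0^te^{-\alpha s}r(X_s)\,ds+e^{-\alpha t}\phi(X_t).
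\]
If $F_\phi(X_t)\le\phi(X_t)$ for all $t<\Theta$, then $EZ_\Theta\le\phi(i)$. If $F_\phi(X_t)\ge\phi(X_t)$ for all $t<\Theta$, then $EZ_\Theta\ge\phi(i)$.
\end{prop}

\begin{proof}
Let $\Theta_n$ be the value of $\Theta$ on the frozen path $t\mapsto X_{t\wedge\tau_n}$. It is $\mathcal G_n$-measurable. The frozen path agrees with $X$ before $\tau_{n+1}$, and the event $\{\Theta\le t\}$ depends only on the path up to time $t$. Hence $\Theta\wedge\tau_{n+1}=\Theta_n\wedge\tau_{n+1}$. So, given $\mathcal G_n$, we wait from $\tau_n$ for the known time $s=(\Theta_n-\tau_n)^+\in[0,\infty]$ or until the next step, whichever comes first. With all functions evaluated at $Y_n$,
\begin{align*}
E[Z_{\Theta\wedge\tau_{n+1}}\mid\mathcal G_n]-Z_{\Theta\wedge\tau_n}
&=e^{-\alpha\tau_n}\Big[\int_0^se^{-(\alpha+\lambda)t}(r+\lambda P\phi)\,dt+e^{-(\alpha+\lambda)s}\phi-\phi\Big]\\
&=e^{-\alpha\tau_n}(1-e^{-\Lambda s})(F_\phi-\phi).
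\end{align*}
The integral accounts for the running reward and for a step at elapsed time $t\le s$, and the next term for the absence of such a step. Since $s>0$ only if $\tau_n<\Theta$, induction gives $EZ_{\Theta\wedge\tau_n}\le\phi(i)$ in the first case and $EZ_{\Theta\wedge\tau_n}\ge\phi(i)$ in the second. No integrability is needed here, as $Z\ge0$. Finally,
\[
Z_{\Theta\wedge\tau_n}=\Big[\int_0^{\Theta\wedge\tau_n}e^{-\alpha t}r(X_t)\,dt+1_{\{\Theta<\tau_n\}}e^{-\alpha\Theta}\phi(X_\Theta)\Big]
+1_{\{\Theta\ge\tau_n\}}e^{-\alpha\tau_n}\phi(Y_n).
\]
The bracket increases to $Z_\Theta$, and the mean of the last term tends to $0$ by \eqref{tail}. Thus $EZ_{\Theta\wedge\tau_n}\to EZ_\Theta$.
\end{proof}

The one result we quote is the minimax theorem \cite{Fan}, in this form: if $f$ is a continuous real function on a product $U\times V$ of compact metric spaces, then $(\mu,\nu)\mapsto\iint f\,d\mu\,d\nu$ has a saddle point in $\mathcal P(U)\times\mathcal P(V)$. We can now prove the theorem of \cite{PS}, with an error bound added in part (a).

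\begin{theorem}\label{main}
Assume {\bf (A1)} and {\bf (A2)}, and let $g$ and $\theta$ be as in Proposition \ref{decay}.
\begin{itemize}
\item[(a)] The functions $u_n=T^n\psi_2$ converge pointwise to a function $u^*$, which is the unique fixed point of $T$ in $B_W(S)$. Moreover $|u_n-u^*|\le n^{-\theta}g$ for $n\ge1$.
\item[(b)] There are randomized stationary controls $\Phi^*,\Psi^*$ such that, for all $i\in S$,
\begin{equation}\label{sel}
\sup_\nu F_{u^*}(i,\Phi^*(i),\nu)=I_\alpha(i,u^*)=\inf_\mu F_{u^*}(i,\mu,\Psi^*(i)).
\end{equation}
\item[(c)] The game has value $u^*$. For any controls satisfying \eqref{sel}, and with
\[
\Theta^{k*}=\inf\{t\ge0:u^*(X_t)=\psi_k(X_t)\},\qquad k=1,2,
\]
the pair $((\Phi^*,\Theta^{1*}),(\Psi^*,\Theta^{2*}))$ is a saddle point equilibrium.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suprema, infima and projection onto an interval are non-expansive, so $|T\phi-T\phi'|\le K|\phi-\phi'|$. Hence
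\[
|T^n\phi-T^n\phi'|\le K^nw\le n^{-\theta}g\qquad\text{whenever }\psi_2\le\phi,\phi'\le\psi_1 .
\]
Taking $\phi=u_0$ and $\phi'=u_m$ shows that $(u_n)$ is Cauchy at each state. Its limit $u^*$ lies between $\psi_2$ and $\psi_1$ and satisfies $|u_n-u^*|\le K^nw$. Then $|u_{n+1}-Tu^*|\le K^{n+1}w\to0$, so $Tu^*=u^*$. Taking for $\phi,\phi'$ two fixed points gives uniqueness.

(b) Fix $i$. We check continuity in the standard way (cf.\ \cite[Lemma 8.3.7]{HL}). As functions of $(a,b)$, both $Pu^*$ and $P(MW-u^*)$ are sums of non-negative continuous functions, and so are lower semicontinuous. Their sum is continuous by (A2)(iii), so each is continuous. Thus $F_{u^*}(i,\cdot,\cdot)$ is continuous on $U\times V$, and we let $(\Phi^*(i),\Psi^*(i))$ be a saddle point given by the minimax theorem.

(c) Paths are right-continuous step functions, so $\Theta^{k*}$ is a stopping time, and $u^*=\psi_k$ at $X_{\Theta^{k*}}$ when $\Theta^{k*}<\infty$. We apply Proposition \ref{verify} with $\phi=u^*$.

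Let $(\Phi^*,\Theta^{1*})$ be played against any $(\Psi,\Theta^2)$, and put $\Theta=\Theta^{1*}\wedge\Theta^2$. Before $\Theta$ the process stays in $\{u^*<\psi_1\}$, where $F_{u^*}\le I_\alpha(\cdot,u^*)\le u^*$ by \eqref{sel} and \eqref{dpi}. The terminal pay-off is $\psi_1=u^*$ if $\Theta^{1*}<\Theta^2$, and $\psi_2\le u^*$ otherwise. Therefore
\[
J_\alpha(i,\Phi^*,\Psi,\Theta^{1*},\Theta^2)\le E_i^{\Phi^*,\Psi}Z_\Theta\le u^*(i).
\]
Next let $(\Psi^*,\Theta^{2*})$ be played against any $(\Phi,\Theta^1)$, and put $\Theta=\Theta^1\wedge\Theta^{2*}$. Before $\Theta$ the process stays in $\{u^*>\psi_2\}$, where $F_{u^*}\ge I_\alpha(\cdot,u^*)\ge u^*$. The terminal pay-off is $\psi_1\ge u^*$ if $\Theta^1<\Theta^{2*}$, and $\psi_2=u^*$ otherwise. Therefore
\[
J_\alpha(i,\Phi,\Psi^*,\Theta^1,\Theta^{2*})\ge E_i^{\Phi,\Psi^*}Z_\Theta\ge u^*(i).
\]
Each of the two strategies guarantees $u^*(i)$, which proves (c).
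\end{proof}

\section{Example}
Let $U$ and $V$ be single points and let $\alpha=1$. State $0$ is absorbing. From a state $i\ge1$ the chain jumps to $i+1$ at rate $\rho_i$ and to $0$ at the same rate, where $0<\rho_i\le2^i$. Put $v(0)=0$ and $v(i)=2^i$ for $i\ge1$, so that $Qv=0$. Take
\[
r=v,\qquad\psi_2=0,\qquad\psi_1=W=1+v .
\]
Then (A1) holds with $N=1$, and (A2)(i)--(iv) hold. For $0\le\phi\le v$ we have $T\phi=v-K(v-\phi)$. So $v$ is a fixed point of $T$, and $v-u_n=K^nv$. Keeping only the path $1\to2\to\dots\to n+1$ in $K^nv(1)$, we find
\[
v(1)-u_n(1)\ge2^{n+1}\prod_{i=1}^n\frac{\rho_i}{2+2\rho_i}=2\prod_{i=1}^n\Big(1+\frac1{\rho_i}\Big)^{-1}.
\]

If $\rho_i=i$, then (A2)(v) holds with $M=4$ and $\tilde W(i)=i2^i$, since $Q\tilde W=2\tilde W$. Hence $u^*=v$ and $u^*(1)-u_n(1)\ge2/(n+1)$. The polynomial bound in Theorem \ref{main}(a) therefore cannot be replaced by a geometric one, and $T$ is not a strict contraction in the $W$-weighted supremum norm.

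If $\rho_i=2^i$, then $v(1)-u_n(1)\ge2/e$ for all $n$. The fixed point $v$ is not the limit of $(u_n)$, so Theorem \ref{main}(a) is false without (A2)(v). This is the mechanism studied by Spieksma \cite{Sp}: the chain does not explode, but its transform by $v$ does. In the earlier proofs a condition of this kind enters through Dynkin's formula (see \cite[Remark 4.1]{GZ}). Here it is used only to construct the function $z$ in Proposition \ref{decay}.

\end{document}
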